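# MONTE CARLO WITH BOUNDED WEIGHTS FOR LARGE CREDIT PORTFOLIOS DRIVEN BY FINITELY MANY LOG-CONCAVE FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability of at least one default in a finite or infinite portfolio whose latent variables are affine functions of $m$ common factors. For Gaussian factors and Hölder continuous coefficients, Blanchet, Liu, and Yang (2010) gave a weakly efficient importance sampling estimator. We construct a nonnegative unbiased estimator that never exceeds $4^{m+1}$ times the probability it estimates. This holds at every threshold, for arbitrary means and loadings, and for every factor density $p$ such that $p^{-1/(m+1)}$ is convex. The class includes all log-concave densities and the multivariate Student densities with at least one degree of freedom. Strong efficiency and exact conditional sampling follow. For finite portfolios with independent idiosyncratic terms of arbitrary law, we obtain the constant $2\cdot4^{m+1}$. The method requires a pre-simulation screening of the obligors, whose cost may grow with the threshold. Among changes of measure that act on one obligor and on the length of the factor vector, exponential growth in $m$ is unavoidable.

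## 1 INTRODUCTION

### 1.1 Modeling credit defaults with common factors

Take a portfolio of $n$ obligors, the $k$-th of which defaults when a latent variable $X_k$ exceeds a threshold $u$. We wish to compute
$$w_n(u)=P\Big(\max_{k\le n}X_k>u\Big)$$
when this probability is small, $n$ is large, and many of the $X_k$ are nearly equal. Following Blanchet, Liu, and Yang (2010), we index the obligors by a set $T$, possibly a continuum, and put
$$f(t)=\mu(t)+\langle\sigma(t),Z\rangle,\qquad w(u)=P\Big(\sup_T f(t)>u\Big),\tag{1}$$
where $Z\in\mathbb R^m$ is the vector of factors.

In that paper $Z$ is standard Gaussian, $T\subset\mathbb R^d$ is compact and satisfies a local volume condition, $\mu$ and $\sigma$ are $\beta$-Hölder, and $|\sigma|$ is bounded away from zero. With $\gamma=u-a/u$ and $A_\gamma=\{t:f(t)>\gamma\}$, the estimator is
$$\frac{E\,m_{Leb}(A_\gamma)}{m_{Leb}(A_\gamma)}\,I\Big(\sup_T f(t)>u\Big),\tag{2}$$
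sampled under the measure with density proportional to the Lebesgue measure $m_{Leb}(A_\gamma)$. Their Theorem 4 states that (2) is weakly efficient, and its proof bounds the second moment by $O(u^{4d/\beta})w^2(u)$. Some power of $u$ is really lost, as Example 10 below shows.

We change (2) in two ways. Lebesgue measure is replaced by counting measure on a screened set of obligors, and the undershoot $u-\gamma$ is made random. The resulting unbiased estimator $L$ satisfies
$$0\le L\le4^{m+1}w(u)\qquad\text{almost surely.}$$
This is Theorem 4. It assumes nothing about $T$, $\mu$ or $\sigma$, and it holds whenever $Z$ has a density $p$ with $p^{-1/(m+1)}$ convex. Theorem 5 adds independent idiosyncratic terms to a finite portfolio. It covers the usual Gaussian and $t$ copula factor models (the latter with at least one degree of freedom), uniformly in $n$, the thresholds and the correlations. Theorem 6 shows that the constant must be exponential in $m$ for a class of changes of measure that contains ours.

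Strong efficiency for Gaussian fields has been obtained under local structure. Adler, Blanchet, and Liu (2012) prove it for homogeneous, twice differentiable fields, and obtain polynomial efficiency for Hölder fields. The closest result is that of Li and Liu (2015). They show that (2) is strongly efficient, and admits a discretization of bounded size, under conditions that include the following: the correlation is nondegenerate with a regularly varying local expansion, and the variance is either constant or has a single regular maximum. Those two papers allow infinite expansions, which we do not. For finite expansions we remove all their regularity conditions, relax Gaussianity, and replace the second moment bound by an explicit almost sure bound. Wang, Katsevich, and Tong (2026) treat Gaussian events whose boundary is smooth near a unique dominating point.

For a union of $n$ arbitrary events, the discrete form of (2) goes back to Karp and Luby (1983). Owen, Maximov, and Chertkov (2019) bound its relative variance by a quantity of order $n$, and Karp, Luby, and Madras (1989) give a variant with total work linear in $n$. Our bound does not involve $n$.

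Geometrically, our core lemma is a relative of the economic cap covering theorem (Ewald, Larman, and Rogers 1970, Bárány and Larman 1988). Pafis (2026) extends that theorem to log-concave measures, and Arya, da Fonseca, and Mount (2023) give related coverings with single-exponential constants. The classical theorem covers the union of all caps of a given size. We need to cover a prescribed family of unequal caps by dilates of its own members, and we prove this directly. Selecting sets so that each contributes a fixed fraction of new volume is an idea of Córdoba and Fefferman (1975).

Section 2 states the conditions and the efficiency criterion. Section 3 constructs the estimator and proves the three theorems. Section 4 discusses implementation and its cost.

## 2 PROBLEM SETTING AND PRELIMINARIES

Throughout, $|\cdot|$ is the Euclidean norm, $q=m+1$, and $u$ is any real number for which the probability to be estimated is positive. We work under two conditions.

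1. The field has the form (1), where $T$ is a nonempty set and $\mu:T\to\mathbb R$ and $\sigma:T\to\mathbb R^m$ are arbitrary functions.
2. The vector $Z$ has a density $p$, the set $O=\{p>0\}$ is open and convex, and $p^{-1/q}$ is convex on $O$.

The event in (1) says that $Z$ lies in a union of open sets, so it is measurable. Condition 2 describes one of the classes of convex measures of Borell (1975). Every log-concave density satisfies it, after modification on a null set, because the exponential of a convex function is convex. So does the multivariate Student density with $\nu\ge1$ degrees of freedom. In standard coordinates, its $p^{-1/q}$ is a multiple of the convex function $(1+|z|^2/\nu)^{1/2}$ raised to the power $(m+\nu)/q\ge1$.

### 2.1 Performance measure

An unbiased estimator of $w(u)$ is *strongly efficient* if its variance is $O(w^2(u))$ as $u\to\infty$. We use a more demanding property.

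**Definition 1.** *An estimator $L$ of $w>0$ is $K$-bounded if $EL=w$ and $0\le L\le Kw$ almost surely.*

Such an estimator has $Var(L)\le(K-1)w^2$. By the Chernoff bound, for $\varepsilon,\delta\in(0,1)$, the average of $\lceil3K\varepsilon^{-2}\log(2/\delta)\rceil$ independent copies has relative error at most $\varepsilon$ with probability at least $1-\delta$.

### 2.2 Importance sampling and conditional expectations

Suppose that $dQ/dP>0$ on an event $\mathcal A$, and that $L=(dP/dQ)I_{\mathcal A}$ is bounded by a known number $\Lambda$. Draw from $Q$ and accept with probability $L/\Lambda$. For every event $\mathcal D$,
$$E^Q(L/\Lambda;\mathcal D)=P(\mathcal A\cap\mathcal D)/\Lambda.\tag{3}$$
An accepted draw therefore has law $P(\cdot\mid\mathcal A)$, and the mean number of trials is $\Lambda/P(\mathcal A)$. Conditional expectations given a default can then be estimated by plain averaging.

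The conditional expected loss needs even less. For a measurable field and a loss density, Fubini's theorem shows that it equals $\int_T loss(t)P(f(t)>u)\,dt/w(u)$. It thus inherits the relative accuracy obtained for $w(u)$.

## 3 EFFICIENT SIMULATION OF FIELDS WITH FINITELY MANY FACTORS

### 3.1 A change of measure with a random undershoot

Let $U$ be uniform on $(0,1)$ and independent of $Z$. Define
$$S=(Up(Z))^{1/q},\qquad \Xi=(SZ,S),\qquad B=\{(sz,s):z\in O,\ 0<s<p(z)^{1/q}\}\subset\mathbb R^q.$$
This is the ratio-of-uniforms representation of Kinderman and Monahan (1977). Its convexity property is also known (Leydold 2000, Karawatzki, Leydold, and Pötzelberger 2005), and we include the short proof.

**Lemma 1.** *Under Condition 2, the set $B$ is open, convex and bounded, and $\Xi$ is uniformly distributed on $B$.*

*Proof of Lemma 1.* The pair $(Z,S)$ has density $qs^m$ on $\{z\in O,\ 0<s<p(z)^{1/q}\}$. The map $(z,s)\mapsto(sz,s)$ has Jacobian $s^m$, so $\Xi$ has constant density $q$ on $B$.

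Put $V=p^{-1/q}$. Then $B=\{(y,s):s>0,\ y/s\in O,\ sV(y/s)<1\}$. The function $sV(y/s)$ is the perspective of a convex function, so it is convex and continuous on its open convex domain. Hence $B$ is open and convex. An open convex set of finite volume is bounded. □

Write $v(D)=P(\Xi\in D)$ for the normalized volume of $D\subset B$. For $t\in T$ let
$$g_t(y,s)=\langle\sigma(t),y\rangle+(\mu(t)-u)s,\qquad h(t)=\sup_Bg_t=\sup_{z\in O}\,p(z)^{1/q}\big(\mu(t)+\langle\sigma(t),z\rangle-u\big)_+.$$
Then $g_t(\Xi)=S(f(t)-u)$, and $h(t)$ is finite by Lemma 1. An obligor with $h(t)=0$ does not default for any $Z\in O$, and we delete all such obligors from $T$.

Call an affine function on $\mathbb R^q$ a *depth function* if its infimum over $B$ is zero. Each obligor has a depth function and a family of caps,
$$r_t=1-g_t/h(t),\qquad C_t(\lambda)=\{x\in B:r_t(x)<\lambda\},\quad\lambda>0.$$
The caps are nonempty, open and convex. Fix $a>0$ and define the random threshold $\gamma(t)=u-ah(t)/S$. Then
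$$f(t)>u\iff\Xi\in C_t(1),\qquad f(t)>\gamma(t)\iff\Xi\in C_t(1+a).\tag{4}$$
In particular $w(u)=v(C_T)$, where $C_T=\bigcup_{t\in T}C_t(1)$.

Given $t_1,\dots,t_{j-1}$, call $t$ *exposed* if
$$C_t(1)\not\subset\bigcup_{i<j}C_{t_i}(1+a).\tag{5}$$
In words, $t$ can default while none of the earlier obligors exceeds its lowered threshold. A *screening* is a finite or infinite sequence $t_1,t_2,\dots$ in which each term is exposed given its predecessors, and such that every $t\in T$ ceases to be exposed after finitely many terms. For finite $T$, one obtains a screening by going through the obligors once, in any order, and keeping those that are exposed.

Given a screening, set
$$G_j=C_{t_j}(1+a),\qquad \Lambda=\sum_jv(G_j),\qquad M=\#\{j:f(t_j)>\gamma(t_j)\}.$$
We shall see that $\Lambda=EM$ is finite. The change of measure and the estimator are
$$\frac{dQ}{dP}=\frac M\Lambda,\qquad L=\frac\Lambda M\,I\Big(\sup_Tf(t)>u\Big).\tag{6}$$
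The field is generated under $Q$ in three steps.

1. Draw an index $\tau$ with $Q(\tau=j)=v(G_j)/\Lambda$.
2. Draw $\Xi=(Y,S)$ uniformly from the convex set $G_\tau$.
3. Set $Z=Y/S$ and form $f$ by (1).

### 3.2 Efficiency analysis

In the next two lemmas, $(r_t)_{t\in T}$ may be any family of depth functions. The first lemma is classical for a single cap. For a union we adapt the familiar argument that contracts each Voronoi cell of a union of balls.

**Lemma 2.** *For every countable $T'\subset T$ and every $\lambda\ge1$,*
$$v\Big(\bigcup_{t\in T'}C_t(\lambda)\Big)\le\lambda^q\,v\Big(\bigcup_{t\in T'}C_t(1)\Big).$$

*Proof of Lemma 2.* By monotone convergence we may take $T'$ finite, and we may assume that its depth functions are distinct. Let $V_t$ be the set of $x\in C_t(\lambda)$ such that $r_t(x)<r_{t'}(x)$ for all other $t'\in T'$. Up to a null set, these sets partition the union on the left.

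Choose $o_t$ in the closure of $B$ with $r_t(o_t)=0$. The map $\phi(x)=x/\lambda+(1-1/\lambda)o_t$ sends $B$ into $B$. It satisfies $r_t(\phi(x))=r_t(x)/\lambda$, and $r_{t'}(\phi(x))\ge r_{t'}(x)/\lambda$ because $r_{t'}(o_t)\ge0$. Therefore $\phi(V_t)\subset V_t\cap C_t(1)$, which gives $v(V_t)\le\lambda^qv(V_t\cap C_t(1))$. Now sum over $t$. □

The core lemma shows that one uncovered point of a cap forces a fixed fraction of the cap to be new. Put
$$K_a=\big((1+a)^2/a\big)^{q},\qquad\text{so that }K_1=4^{m+1}.$$

**Lemma 3.** *A screening exists. For every screening there are pairwise disjoint sets $D_j\subset C_{t_j}(1)$ with*
$$v(D_j)=\Big(\frac a{1+a}\Big)^qv(C_{t_j}(1)),\tag{7}$$
*and*
$$C_T\subset\bigcup_jG_j,\qquad\sum_jv(G_j)\le K_a\,v(C_T).\tag{8}$$

*Proof of Lemma 3.* First take any sequence in which each term is exposed given its predecessors. By (5) there is $x_j\in C_{t_j}(1)$ with $r_{t_i}(x_j)\ge1+a$ for all $i<j$. Define
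$$D_j=\Big\{\frac{x_j+ax}{1+a}:x\in C_{t_j}(1)\Big\}.$$
Convexity gives $D_j\subset C_{t_j}(1)$, and scaling gives (7). Since $r_{t_i}\ge0$ on $B$, for $i<j$ and $x\in B$ we have
$$r_{t_i}\Big(\frac{x_j+ax}{1+a}\Big)=\frac{r_{t_i}(x_j)+a\,r_{t_i}(x)}{1+a}\ge1.$$
Thus $D_j$ misses $C_{t_i}(1)$, and hence it misses $D_i$. By Lemma 2 for a single cap,
$$\sum_jv(G_j)\le(1+a)^q\sum_jv(C_{t_j}(1))=K_a\sum_jv(D_j)\le K_a\,v(C_T).\tag{9}$$
For a screening, the inclusion in (8) holds because every $t$ eventually fails (5).

It remains to construct a screening. At each stage, keep an exposed $t$ for which $v(C_t(1))$ is at least half of its supremum over the exposed obligors. If at some stage none is exposed, we are done. Otherwise (9) shows that $v(C_{t_j}(1))\to0$. An obligor $t$ that stayed exposed forever would satisfy $0<v(C_t(1))\le2v(C_{t_j}(1))$ for all $j$, which is impossible. □

We can now prove the main result.

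**Theorem 4.** *Assume Conditions 1 and 2 and $w(u)>0$. For every $a>0$ and every screening, the following hold.*

*(i) We have $w(u)\le\Lambda\le K_aw(u)$, and the estimator (6) is $K_a$-bounded under $Q$. In particular, for $a=1$,*
$$E^QL=w(u),\qquad0\le L\le4^{m+1}w(u),\qquad Var^Q(L)\le(4^{m+1}-1)\,w^2(u).$$

*(ii) Accepting a draw from $Q$ with probability $L/\Lambda$ gives an exact sample of $f$ conditioned on $\sup_Tf(t)>u$. The mean number of trials is at most $K_a$.*

*(iii) The screened obligors satisfy $(1+a)^{-q}w(u)\le P(\sup_jf(t_j)>u)\le w(u)$.*

*(iv) If $Z$ has independent coordinates and $p_*=\inf_TP(f(t)>u)>0$, then the length $J$ of the screening satisfies*
$$J\le(1+1/a)^{m+1}\,2^m\big(1+\log(1/p_*)\big)^m.$$

*Proof of Theorem 4.* The bounds on $\Lambda$ follow from (8) and $w(u)=v(C_T)$. Hence $M$ is almost surely finite. By (4) and (8), $M\ge1$ whenever $\sup_Tf(t)>u$. Therefore $E^QL=E(LM/\Lambda)=w(u)$ and $L\le\Lambda\le K_aw(u)$. This proves (i), and (3) gives (ii).

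For (iii), the upper bound is clear. By (8) and Lemma 2,
$$w(u)\le v\Big(\bigcup_jG_j\Big)\le(1+a)^q\,v\Big(\bigcup_jC_{t_j}(1)\Big).$$

For (iv), let $F_i$ be the distribution function of $Z_i$, and put
$$R(z)=\prod_{i=1}^m2\min\{F_i(z_i),1-F_i(z_i)\}.$$
If $t$ defaults when $Z=z$, then it defaults on a whole orthant with vertex $z$, so $P(f(t)>u)\ge2^{-m}R(z)$. Consequently, on the event $\{\Xi\in D_j\}$ we have $v(C_{t_j}(1))\ge2^{-m}\max\{R(Z),p_*\}$. By (7) and the disjointness of the $D_j$,
$$J\Big(\frac a{1+a}\Big)^q=\sum_j\frac{v(D_j)}{v(C_{t_j}(1))}\le2^m\,E\frac1{\max\{R(Z),p_*\}}.$$
The variable $R(Z)$ is a product of $m$ independent uniform variables, so $-\log R(Z)$ is gamma distributed with shape $m$. With $\ell=\log(1/p_*)$, the last expectation equals $\sum_{k=0}^m\ell^k/k!$, which is at most $(1+\ell)^m$. □

Under the assumptions of Blanchet, Liu, and Yang (2010), $\log(1/p_*)=O(u^2)$. Part (iv) then gives $J=O(u^{2m})$ for fixed $a$, whatever $d$ and $\beta$ are. Part (iii) with $a=\varepsilon/q$ discretizes $T$ with relative bias at most $\varepsilon$, without any continuity assumption.

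### 3.3 Portfolios with idiosyncratic risk

Let $T=\{1,\dots,n\}$, with no obligor deleted, and let
$$X_k=\mu(k)+\langle\sigma(k),Z\rangle+\eta_k.\tag{10}$$
The real random variables $\eta_k$ are independent of one another and of $(Z,U)$. Their laws are arbitrary and may be degenerate. Even for Gaussian $\eta_k$, treating them as further factors would give a constant exponential in $n$. We instead screen the possible values of each $\eta_k$.

For $c\in\mathbb R$ let $g_{k,c}(y,s)=g_k(y,s)+cs$, and define
$$C_{k,c}=\{x\in B:g_{k,c}(x)>0\},\qquad G_{k,c}=\Big\{x\in B:g_{k,c}(x)>-\sup_Bg_{k,c}\Big\}.$$
When $C_{k,c}$ is nonempty, these are the caps $\{r<1\}$ and $\{r<2\}$ of one depth function $r$. Starting from $H_0=0$, define recursively
$$\mathcal E_k=\{c:C_{k,c}\text{ meets }\{H_{k-1}<1\}\},\qquad H_k(x)=H_{k-1}(x)+P(\eta_k\in\mathcal E_k,\ x\in G_{k,\eta_k}),\quad x\in B.$$
Each $\mathcal E_k$ is an interval $(c_k,\infty)$ with $c_k\in[-\infty,\infty]$, so the screening assigns one cutoff to each obligor.

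Let $\pi_k(z)=P(\mu(k)+\langle\sigma(k),z\rangle+\eta_k>u)$ and $\rho(z)=1-\prod_k(1-\pi_k(z))$, so that $w_n(u)=E\rho(Z)$. Set
$$\Lambda=EH_n(\Xi),\qquad\frac{dQ}{dP}=\frac{H_n(\Xi)}\Lambda,\qquad L=\frac{\Lambda\,\rho(Z)}{H_n(\Xi)}.\tag{11}$$
To sample from $Q$, draw $(k,c)$ from the measure $\Lambda^{-1}I(c\in\mathcal E_k)\,v(G_{k,c})\,P(\eta_k\in dc)$, and then draw $\Xi$ uniformly from $G_{k,c}$.

**Theorem 5.** *Consider the model (10), with $Z$ satisfying Condition 2 and $w_n(u)>0$. Then (11) is a $2\cdot4^{m+1}$-bounded estimator of $w_n(u)$.*

*Proof of Theorem 5.* We first show that $H_n(x)\ge\rho(z)$ for all $x=(sz,s)\in B$. This is clear if $H_n(x)\ge1$. Otherwise $H_{k-1}(x)<1$ for every $k$. Then $x\in C_{k,c}$ implies both $c\in\mathcal E_k$ and $x\in G_{k,c}$, and so $H_n(x)\ge\sum_k\pi_k(z)\ge\rho(z)$. It follows that $L$ is unbiased and $L\le\Lambda$.

To bound $\Lambda$, put
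$$\Delta_k(x)=P(\eta_k\in\mathcal E_k,\ x\in C_{k,\eta_k})\le\pi_k(z),\qquad\Pi_k=\Delta_1+\dots+\Delta_k,\qquad\Pi_0=0.$$
For a depth function $r$ and $x,x'\in B$, the inequality $r((x+x')/2)<1$ implies $r(x)<2$. Hence
$$\Pi_{k-1}\big((x+x')/2\big)\le H_{k-1}(x).$$
Given $c\in\mathcal E_k$, choose $x\in C_{k,c}$ with $H_{k-1}(x)<1$. The set $(x+C_{k,c})/2$ then lies in $C_{k,c}\cap\{\Pi_{k-1}<1\}$, so
$$v\big(C_{k,c}\cap\{\Pi_{k-1}<1\}\big)\ge2^{-q}v(C_{k,c})\ge4^{-q}v(G_{k,c}).\tag{12}$$
The last step uses Lemma 2. Integrating over $c\in\mathcal E_k$ against the law of $\eta_k$, and summing over $k$, gives
$$\Lambda\le4^q\,E\sum_{k=1}^n\Delta_k(\Xi)\,I(\Pi_{k-1}(\Xi)<1).\tag{13}$$

Fix $x=(sz,s)$, and let $k^*$ be the largest $k\le n$ with $\Pi_{k-1}(x)<1$. At $\Xi=x$ the sum in (13) equals $\alpha+\delta$, where $\alpha=\Pi_{k^*-1}(x)\in[0,1)$ and $\delta=\Delta_{k^*}(x)\in[0,1]$. On the other hand,
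$$\rho(z)\ge1-e^{-\alpha}(1-\delta)\ge1-(1-\alpha/2)(1-\delta)\ge(\alpha+\delta)/2.$$
Therefore $\Lambda\le2\cdot4^qE\rho(Z)=2\cdot4^qw_n(u)$. □

Unequal thresholds can be absorbed into $\mu$, so Theorem 5 covers every $m$-factor Gaussian copula. In the $t$ copula, obligor $k$ defaults when $\langle\sigma(k),Z\rangle-u_kW+\eta_k>0$, where $\nu W^2$ is an independent $\chi^2_\nu$ variable and $W>0$. For $\nu\ge1$ the vector $(Z,W)$ is log-concave, and the theorem applies with the constant $2\cdot4^{m+2}$.

Finding a cutoff $c_k$ is in general a nonconvex problem in $m+1$ variables, and we claim no running time for it.

### 3.4 Dependence on the number of factors

Let $Z$ be standard Gaussian and $T$ finite. Call $Q$ *axial* if
$$\frac{dQ}{dP}=\sum_{t\in T}\psi_t(f(t),|Z|,U)$$
for some nonnegative measurable functions $\psi_t$. The measure in (6) is axial. So is the measure behind (2), with any weights on $T$ and any threshold.

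**Theorem 6.** *There are absolute constants $b,c>0$ such that the following holds for all large $m$. Let $Z$ be standard Gaussian, $T=\{-1,1\}^m$, $f(t)=\langle t,Z\rangle$ and $u=bm$. If $Q$ is axial and $dQ/dP>0$ on $\{\sup_Tf>u\}$, then $L=(dP/dQ)I(\sup_Tf>u)$ satisfies*
$$E^QL^2\ge e^{cm}w^2(u).$$

*Proof of Theorem 6.* We measure distances between distribution functions in the uniform norm. Let $F_*$ be the law on $(0,\infty)$ with density proportional to $e^{x-x^2/2}$, and let $b$ be its mean.

The law $F_*$ is at a positive distance, say $4\delta$, from the family of laws of $|N(\alpha,\varsigma^2)|$ with $\varsigma>0$. Otherwise a sequence in that family would converge to $F_*$. By tightness its parameters would be bounded, so $F_*$ would be a point mass or a member of the family. But the densities in the family have zero right derivative at the origin, and the density of $F_*$ does not.

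Here $\sup_Tf=\sum_i|Z_i|$. Let $\mathcal A$ be the event that $bm<\sum_i|Z_i|\le bm+\sqrt m$ and that the empirical distribution of the $|Z_i|$ is within $\delta$ of $F_*$. Put $\kappa=Ee^{|Z_1|}$ and $d\tilde P=\kappa^{-m}\exp(\sum_i|Z_i|)\,dP$. Under $\tilde P$ the $|Z_i|$ are i.i.d. with law $F_*$. By the central limit and Glivenko–Cantelli theorems, $\tilde P(\mathcal A)\ge c_0>0$ for large $m$. Markov's inequality gives $w(u)\le\kappa^me^{-bm}$, and therefore
$$P(\mathcal A)\ge c_0\,\kappa^me^{-bm-\sqrt m}\ge c_0e^{-\sqrt m}w(u).\tag{14}$$

Write $Q$ as a mixture of probability measures $Q_t$ with densities proportional to $\psi_t$. Let $\mathcal D_t$ be the event that the empirical distribution of the sample $(t_iZ_i)_{i\le m}$ is farther than $\delta$ from every nondegenerate normal law. This event depends only on the sample standardized by its own mean and standard deviation. Under $P$ the standardized sample is independent of those two statistics and of $U$, which together determine $\psi_t$. Hence
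$$Q_t(\mathcal D_t)=P(\mathcal D_t)\le2e^{-2m\delta^2}.$$
The last step is the inequality of Massart (1990): the empirical distribution of $m$ i.i.d. variables is farther than $\delta$ from their common law with probability at most $2e^{-2m\delta^2}$.

Outside $\mathcal D_t$, the empirical distribution of the $|Z_i|$ is within $2\delta$ of the law of some $|N(\alpha,\varsigma^2)|$, and so it is at least $2\delta$ away from $F_*$. Thus $\mathcal A\subset\mathcal D_t$ for every $t$, and $Q(\mathcal A)\le2e^{-2m\delta^2}$. By the Cauchy–Schwarz inequality and (14),
$$E^QL^2\ge\frac{P(\mathcal A)^2}{Q(\mathcal A)}\ge\frac{c_0^2}2\,e^{2m\delta^2-2\sqrt m}\,w^2(u).$$
The claim follows with $c=\delta^2$. □

For axial measures, the best constant that is uniform over portfolios and thresholds is therefore $e^{\Theta(m)}$. We do not claim that the base 4 is optimal.

## 4 IMPLEMENTATION

We return to the model (1). Computing $h(t)$ means maximizing a linear function over $B$. Testing (5) means minimizing $r_t$ over $B\cap\{r_{t_i}\ge1+a,\ i<j\}$. Both are convex programs in $m+1$ variables. These programs and the volumes $v(G_j)$ make up the pre-simulation work, and we treat them as computed exactly. As for (2), when $T$ is infinite we assume that $I(\sup_Tf>u)$ can be evaluated given $Z$. We report no numerical experiments.

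**Example 7** (Gaussian factors). Let $Z$ be standard Gaussian and $\sigma(t)\ne0$. Put $\theta_t=\sigma(t)/|\sigma(t)|$ and $b_t=(u-\mu(t))/|\sigma(t)|$. Then
$$h(t)=p(0)^{1/q}|\sigma(t)|\max_{y\in\mathbb R}\,(y-b_t)e^{-y^2/(2q)},\tag{15}$$
and the maximum is attained at $y_t=\big(b_t+\sqrt{b_t^2+4q}\big)/2$, where $y_t-b_t=q/y_t$. The variables $\xi=\langle\theta_t,Z\rangle$ and $\zeta=|Z|^2-\xi^2-2\log U$ are independent, with laws $N(0,1)$ and $\chi^2_q$. The event $f(t)>\gamma(t)$ becomes
$$\xi>b_t-\frac{aq}{y_t}\exp\Big(\frac{\xi^2+\zeta-y_t^2}{2q}\Big).$$
Each $v(G_j)$ is thus a one-dimensional integral of a chi-square tail.

For the fields of Blanchet, Liu, and Yang (2010), it is enough to screen a grid of $O(u^{2d/\beta})$ points. This introduces no bias.

**Proposition 8.** *Let $Z$ be standard Gaussian, $T\subset\mathbb R^d$ compact, $\mu$ and $\sigma$ $\beta$-Hölder, and $\inf_T|\sigma|>0$. There is $c>0$ such that the following holds for all large $u$. Let $T_u\subset T$ be a finite set that comes within $cu^{-2/\beta}$ of every point of $T$. Screen the depth functions $r_t/(1+1/q)$, $t\in T_u$, with $a=1$, so that $G_j=C_{t_j}(2+2/q)$. Then (6), with $M=\#\{j:\Xi\in G_j\}$, is an $e\,4^{m+1}$-bounded estimator of $w(u)$.*

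*Proof of Proposition 8.* Take $c\le1$. Below, $\kappa$ denotes constants that depend on the field but not on $u$ or $c$. Let $|t-t'|\le cu^{-2/\beta}$ and put $\Delta=|t-t'|^\beta$. For large $u$, all the $b_t$ lie in $[u/\kappa,\kappa u]$ and exceed $\sqrt q$, and
$$|\theta_t-\theta_{t'}|\le\kappa\Delta,\qquad|b_t-b_{t'}|\le\kappa u\Delta,\qquad|b_t^2-b_{t'}^2|\le\kappa.$$

Let $x=(sz,s)\in C_t(1)$. Then $|z|\ge\langle\theta_t,z\rangle>b_t$, and hence $b_{t'}-\langle\theta_{t'},z\rangle\le\kappa\Delta|z|$. We also have $s<p(0)^{1/q}e^{-|z|^2/(2q)}$. Bounding $h(t')$ from below by taking $y=b_{t'}+1/b_{t'}$ in (15), we get
$$r_{t'}(x)-1\le\kappa\,\frac{\Delta\,|z|\,e^{-|z|^2/(2q)}}{b_{t'}^{-1}e^{-b_{t'}^2/(2q)}}\le\kappa\,\Delta\,b_tb_{t'}\,e^{(b_{t'}^2-b_t^2)/(2q)}\le\kappa c^\beta.$$
The middle step uses the fact that $ye^{-y^2/(2q)}$ decreases for $y\ge\sqrt q$.

For small $c$ the right side is below $1/q$. Then $C_T\subset\bigcup_{t'\in T_u}C_{t'}(1+1/q)$. By Lemma 2, this union has $v$-measure at most $(1+1/q)^qw(u)\le e\,w(u)$. Lemma 3, applied to the rescaled depth functions, shows that the $G_j$ cover the union and that $\Lambda\le e\,4^qw(u)$. The rest is as in Theorem 4(i). □

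Counting $M$ directly takes $J$ evaluations of the field. Precomputed tables remove this dependence on $J$. We use the first-index estimator of Karp and Luby (1983) and a dyadic tree, a standard device for polytope membership (see Arya, da Fonseca, and Mount 2018). Arithmetic, rounding, comparisons, table look-ups, uniform variates and evaluations of $p$ each count as one operation. Constants in $O_m(\cdot)$ depend on $m$ only.

**Proposition 9.** *In the setting of Theorem 4, suppose that the screening has finite length $J$. Then*
$$L'=\Lambda\,I(\Xi\notin G_i\text{ for all }i<\tau)\,I\Big(\sup_Tf(t)>u\Big)$$
*is $K_a$-bounded, and given $L'>0$ the field has law $P(\cdot\mid\sup_Tf>u)$. With precomputed tables of size $O_m(J^{m+1})$, one replication takes $O_m(1)$ expected operations and at most one evaluation of $I(\sup_Tf>u)$. If $T$ has $n$ elements, tables of size $O_m(Jn^m)$ make the entire expected cost $O_m(1)$.*

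*Proof of Proposition 9.* The sets $C_T\cap(G_j\setminus\bigcup_{i<j}G_i)$ partition $C_T$. Hence $Q(\Xi\in D,\ L'>0)=v(D\cap C_T)/\Lambda$ for measurable $D\subset B$, which proves the first assertion.

The index $\tau$ is drawn in constant time by the alias method (Walker 1977). By the theorem of John (1948), a convex body in $\mathbb R^q$ contains an ellipsoid whose $q$-fold dilate about its center contains the body. So $G_j$ lies in a parallelepiped with volume $O_m(1)$ times its own, and rejection from this parallelepiped produces $\Xi$ in $O_m(1)$ expected operations. Identify the parallelepiped with the unit cube. Given $\tau=j$, the density of $\Xi$ in these coordinates is $O_m(1)$.

Consider now testing whether $\Xi$ lies in a polyhedron defined by $n'\ge1$ inequalities. Subdivide the cube dyadically. Stop at any cell that is contained in the polyhedron or disjoint from it, and in any case at depth $\lceil\log_2n'\rceil$. An undecided cell of depth $k$ lies within $\sqrt q\,2^{-k}$ of the boundary of a fixed convex subset of the cube. Such a neighborhood has volume $O_m(2^{-k})$, so there are $O_m(2^{km})$ undecided cells of depth $k$, and the tree has $O_m((n')^m)$ nodes.

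The search for $\Xi$ goes beyond depth $k$ with probability $O_m(2^{-k})$. It ends in an undecided cell with probability $O_m(1/n')$, and only then do we check all $n'$ inequalities. The expected cost of the test is therefore $O_m(1)$.

For each $j\ge2$, apply this to the polyhedron $\{r_{t_i}\ge1+a,\ i<j\}$. If $T$ is finite, also apply it, for each $j$, to $\{r_t\ge1,\ t\in T\}$. □

Our last example shows that the change of estimator was necessary: (2) need not be strongly efficient under the conditions for which it was introduced.

**Example 10** (one factor). Let $m=1$, $\mu=0$, $\beta\in(0,1]$ and $T=[0,1]^d\cup[2,3]^d$. Put $\sigma(t)=1-\frac12(\max_it_i)^\beta$ on the first cube and $\sigma(t)=-1$ on the second. For standard Gaussian $Z$, the conditions of Blanchet, Liu, and Yang (2010) hold.

Take $u>\sqrt a$ and write $\Psi(u)=P(Z>u)$. Then $w(u)=2\Psi(u)$, and the second cube gives $E\,m_{Leb}(A_\gamma)\ge\Psi(u)$. The event $u<Z\le u+1/u$ has probability at least $(1-e^{-1})\Psi(u)$. On this event, every $t\in A_\gamma$ lies in the first cube and satisfies $(\max_it_i)^\beta<2(1+a)/u^2$. The second moment of (2) is therefore
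$$E\,m_{Leb}(A_\gamma)\;E\Big(\frac1{m_{Leb}(A_\gamma)};\ \sup_Tf>u\Big)\ge\frac{1-e^{-1}}4\Big(\frac{u^2}{2+2a}\Big)^{d/\beta}w^2(u).$$
For the same field, Theorem 4 with $a=1$ gives $L\le16\,w(u)$ at every threshold.

## REFERENCES

Adler, R. J., J. H. Blanchet, and J. Liu. 2012. Efficient Monte Carlo for high excursions of Gaussian random fields. *Annals of Applied Probability* 22 (3): 1167–1214.

Arya, S., G. D. da Fonseca, and D. M. Mount. 2018. Approximate polytope membership queries. *SIAM Journal on Computing* 47 (1): 1–51.

Arya, S., G. D. da Fonseca, and D. M. Mount. 2023. Economical convex coverings and applications. arXiv:2303.08349.

Bárány, I., and D. G. Larman. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35:274–291.

Blanchet, J. H., J. Liu, and X. Yang. 2010. Monte Carlo for large credit portfolios with potentially high correlations. In *Proceedings of the 2010 Winter Simulation Conference*. IEEE.

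Borell, C. 1975. Convex set functions in $d$-space. *Periodica Mathematica Hungarica* 6:111–136.

Córdoba, A., and R. Fefferman. 1975. A geometric proof of the strong maximal theorem. *Annals of Mathematics* 102:95–100.

Ewald, G., D. G. Larman, and C. A. Rogers. 1970. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17:1–20.

John, F. 1948. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204. New York: Interscience.

Karawatzki, R., J. Leydold, and K. Pötzelberger. 2005. Automatic Markov chain Monte Carlo procedures for sampling from multivariate distributions. Research report, Wirtschaftsuniversität Wien.

Karp, R. M., and M. Luby. 1983. Monte-Carlo algorithms for enumeration and reliability problems. In *24th Annual Symposium on Foundations of Computer Science*, 56–64. IEEE.

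Karp, R. M., M. Luby, and N. Madras. 1989. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* 10:429–448.

Kinderman, A. J., and J. F. Monahan. 1977. Computer generation of random variables using the ratio of uniform deviates. *ACM Transactions on Mathematical Software* 3:257–260.

Leydold, J. 2000. Automatic sampling with the ratio-of-uniforms method. *ACM Transactions on Mathematical Software* 26:78–98.

Li, X., and J. Liu. 2015. Rare-event simulation and efficient discretization for the supremum of Gaussian random fields. *Advances in Applied Probability* 47:787–816. arXiv:1309.7365.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18:1269–1283.

Owen, A. B., Y. Maximov, and M. Chertkov. 2019. Importance sampling the union of rare events with an application to power systems analysis. *Electronic Journal of Statistics* 13:231–254.

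Pafis, M. 2026. Economic cap coverings for log-concave measures. arXiv:2611.29013.

Walker, A. J. 1977. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software* 3:253–256.

Wang, Q., A. Katsevich, and S. Tong. 2026. Geometry-informed importance sampling for rare events. arXiv:2610.27442.
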